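# A Fourth-Power Law for Safe and Efficient Semi-Supervised Data-Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fusion estimator of logistic regression coefficients is safe if no linear contrast has larger asymptotic mean squared error than under complete-case analysis, even when the model is misspecified. Existing safe methods aim at the nonparametric efficiency bound. We study how far below that bound a safe estimator can go when the model is correct. The setting is local asymptotic, with bounded covariates and with complete, covariate-missing and unlabeled samples from one population. Along canonical contrasts, let $\beta_i$ be the recovered fraction of the gap between the nonparametric and model-based bounds. Let $s_i$ be the variance already saved at the nonparametric bound, divided by that gap. When each $\beta_i$ is small relative to $\min(1,s_i)$, the attainable region is $\sum_i\beta_i^4/s_i^2\le16e$, up to an explicit dimension-free error. When all $s_i$ are large, we also find the limiting transition curve of the best common fraction and the exact exponential rate at which it approaches one. The lower bounds hold for all estimators.

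## 1 Introduction

Health records often come in three parts: a small sample with the response and all covariates, a labeled sample that lacks a block of covariates, and an unlabeled sample. Li, Yang, Wei and Liu [1] fuse them for logistic regression by projecting the score twice. Their single and double projection estimators, SiP and DoP, have asymptotic variance no larger than complete-case analysis for every contrast $h^\top\gamma$. This guarantee does not require the logistic model to be right.

An analyst who trusts the model can often do better, but gives up the guarantee. We ask how much of that extra precision can be had while keeping it.

### 1.1 Literature Review

Efficiency theory with missing covariates goes back to Robins, Rotnitzky and Zhao [2]. The successor to [1], DEFUSE [3], attains the nonparametric bound when its control functions are learned well. Berrett [4] characterizes and attains this bound for means under general missingness patterns. The methods of [5, 6] are tractable alternatives with protection against poor imputations. The bound limits regular estimators and worst-case local risk. It does not say what a safe estimator can achieve on a submodel.

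Trading worst-case risk for precision on a submodel is an idea of Hodges and Lehmann [7]. Bickel [8, 9] developed it for normal means and nested models, and Armstrong, Kline and Sun [10] apply it to a scalar target under misspecification. Our reduction to a normal mean follows this line. The possibility of a gain for one contrast, and the one-dimensional case of Theorem 3, are essentially Bickel's.

With one fixed quadratic loss and enough dimensions, Stein shrinkage gives gains at no cost [11]. Such free gains disappear when every quadratic loss must be protected [12], and that is the protection offered in [1]. We know of no earlier sharp description of the trade-off under this requirement.

Our proofs borrow a differential inequality of Hodges and Lehmann [13], the change of measure in the constrained risk inequality of Brown and Low [14], and the quadratic tests and mixture priors of signal detection [15].

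### 1.2 Main Contribution

Let $\beta^*$ be the largest fraction of the gap between the two efficiency bounds that a safe estimator can recover in all canonical contrasts at once. Put $F=\sum_i s_i^{-2}$. In the local asymptotic setting of Section 2 we prove the following.

- The fourth-power law holds with the sharp constant $16e$ (Theorem 1). In particular, $1/\beta^*$ is within $3\max(1,\rho_1)$ of $(F/16e)^{1/4}$, where $\rho_1$ is the ratio of labeled incomplete to complete records.
- If all $s_i$ grow and $F$ has a positive finite limit, then $\beta^*$ has an explicit limit (Theorem 2).
- If $F\to0$, then $1-\beta^*$ is exponentially small, with an exact exponent (Theorem 3).

All three regimes occur in logistic designs where SiP already attains the nonparametric bound.

## 2 Preliminaries

### 2.1 Data Structure

Let $Y\in\{0,1\}$ and $X=(X_o,X_m)\in\mathbb R^p$ have joint law $P$. We observe three independent i.i.d. samples:

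- $\mathcal{LC}$, with $n$ copies of $(X,Y)$;
- $\mathcal{LM}$, with $N_{\mathcal{LM}}$ copies of $(X_o,Y)$;
- $\mathcal{UC}$, with $N_{\mathcal{UC}}$ copies of $X$.

With $g$ the expit function, the target $\gamma(P)$ solves $\mathbb E_P[X\{Y-g(\gamma^\top X)\}]=0$. This defines the target whether or not the logistic model holds.

### 2.2 Problem Setup

Fix a correctly specified law $P_0$ with coefficient $\gamma_0$, and assume Conditions 1–2 of Section 4. Let $\rho_1,\rho_2$ be the limits of $N_{\mathcal{LM}}/n$ and $N_{\mathcal{UC}}/n$. Put
$$S=H^{-1}X\{Y-g(\gamma_0^\top X)\},\qquad H=\mathbb E[\dot g(\gamma_0^\top X)XX^\top].$$
On the space $L^2_0(P_0)$ of centered square-integrable functions, let $\Pi_1$ and $\Pi_2$ be conditional expectation given $(X_o,Y)$ and given $X$. Define
$$\mathcal A=\mathrm{Id}+\rho_1\Pi_1+\rho_2\Pi_2,\qquad \langle f,f'\rangle_{\mathcal A}=\mathbb E[f\,\mathcal Af'].$$

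The tangent space of the logistic model is $\mathcal T=\{a^\top S+b(X)\}\subset L_0^2(P_0)$. Let $\varphi_{\rm np}=\mathcal A^{-1}S$, and let $\varphi_{\rm mod}$ be its coordinatewise $\mathcal A$-orthogonal projection on $\mathcal T$. Their Gram matrices under $\langle\cdot,\cdot\rangle_{\mathcal A}$ are the nonparametric bound $V_{\rm np}$ and the model-based bound $V_{\rm mod}$. The complete-case variance is $V_{\rm LC}=\mathrm{Var}(S)$. Both
$$\Sigma=V_{\rm LC}-V_{\rm np}\qquad\text{and}\qquad\Delta=V_{\rm np}-V_{\rm mod}$$
are positive semidefinite. We assume $r=\operatorname{rank}\Delta\ge1$, since otherwise there is no gap to recover.

Choose a basis $h_1,\dots,h_p$ that diagonalizes both quadratic forms, with $h_i^\top\Delta h_i=1$ for $i\le r$. We call $h_1,\dots,h_r$ the **canonical contrasts** and $s_i=h_i^\top\Sigma h_i$ their **slacks**. Write $s_{\min}=\min_{i\le r}s_i$ and $F=\sum_{i\le r}s_i^{-2}$. If $\Sigma$ is invertible, then $F=\operatorname{tr}\{(\Sigma^{-1}\Delta)^2\}$.

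For $f\in L^2_0(P_0)$ let $dP_{n,f}\propto\{1+\tanh(f/\sqrt n)\}dP_0$. Directions outside $\mathcal T$ are local misspecifications. The risk of an estimator sequence $\hat\gamma$ is
$$\mathcal R(h,f)=\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb E_{P_{n,f}}\min\big[K,\ n\{h^\top\hat\gamma-h^\top\gamma(P_{n,f})\}^2\big].$$

**Definition.** An estimator is **safe** if $\mathcal R(h,f)\le h^\top V_{\rm LC}h$ for all $h$ and all $f$. A vector $\beta\in[0,1]^r$ is **attainable** if some safe estimator satisfies
$$\mathcal R(h_i,f)\le h_i^\top V_{\rm np}h_i-\beta_i\qquad\text{for all }f\in\mathcal T,\ i\le r.$$
We let $\beta^*$ be the supremum of the common value of the coordinates over attainable constant vectors.

As usual in local theory, an estimator may be tuned to $P_0$. Requiring the gain on all of $\mathcal T$ excludes gains obtained merely by guessing $\gamma_0$. With the expansions stated in [1], SiP and DoP are safe and regular, so their risks are at least $h^\top V_{\rm np}h$.

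## 3 Estimation Procedure

### 3.1 Step 1: Two Efficient Estimators

Write $\mathbb G_n(f)=n^{-1/2}(\sum_{\mathcal{LC}}f+\sum_{\mathcal{LM}}\Pi_1f+\sum_{\mathcal{UC}}\Pi_2f)$. Take estimators such that, under $P_0$,
$$\sqrt n(\hat\gamma_{\rm np}-\gamma_0)=\mathbb G_n(\varphi_{\rm np})+o_P(1),\qquad \sqrt n(\hat\gamma_{\rm mod}-\gamma_0)=\mathbb G_n(\varphi_{\rm mod})+o_P(1).$$
Versions tuned to $P_0$ always exist, since the remainders can be set to zero. When $X$ has finite support, the two maximum likelihood estimators are data-driven versions.

### 3.2 Step 2: Measuring the Disagreement

Define $Z_n\in\mathbb R^r$ and a test statistic $T$ by
$$Z_{n,i}=\sqrt n\,h_i^\top(\hat\gamma_{\rm mod}-\hat\gamma_{\rm np}),\qquad T(z)=\sum_{i\le r}\frac{z_i^2-1}{s_i}.$$

### 3.3 Step 3: Safe Shrinkage

For a map $\psi:\mathbb R^r\to\mathbb R^r$, set
$$\hat\gamma_\psi=\hat\gamma_{\rm np}+n^{-1/2}\sum_{i\le r}\psi_i(Z_n)\,\Delta h_i.\tag{1}$$
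Theorem 1 uses the kernel rule
$$\psi_i(z)=\frac{\alpha_iz_i}{1-t_i}\prod_{j\le r}(1-t_j)^{-1/2}\exp\Big\{-\frac{t_jz_j^2}{2(1-t_j)}\Big\},\tag{2}$$
with constants given there. Theorems 2 and 3 use $\psi(z)=\ell\{T(z)\}z$, with a logistic weight and an indicator weight $\ell$ respectively.

For the last two rules, (1) is asymptotically a weighted average of $\hat\gamma_{\rm np}$ and $\hat\gamma_{\rm mod}$. If $\Sigma$ is invertible, $T(Z_n)$ can be replaced by
$$n(\hat\gamma_{\rm mod}-\hat\gamma_{\rm np})^\top\Sigma^{-1}(\hat\gamma_{\rm mod}-\hat\gamma_{\rm np})-\operatorname{tr}(\Sigma^{-1}\Delta),$$
with consistent estimates of the two matrices.

## 4 Asymptotic Property

**Condition 1.** *The dimension $p$ is fixed, $X$ is bounded, and $\mathbb E[XX^\top]$ is positive definite. Also $0<\rho_1<\infty$ and $0\le\rho_2<\infty$.*

**Condition 2.** *$P_0(Y=1\mid X)=g(\gamma_0^\top X)$.*

**Remark.** These conditions are assumed throughout. We always let $n\to\infty$ first. A sequence of designs means a sequence of choices of $(p,P_0,\rho_1,\rho_2)$ taken afterwards.

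We first pass to a normal mean. Let $Z=\mu+\xi$ with $\xi\sim N(0,I_r)$, and estimate $\mu$ by $\delta=Z-\psi(Z)$. Write $|v|$ for the Euclidean norm and $\|v\|_s^2=\sum_is_iv_i^2$. Consider the requirements
$$\mathbb E_\mu\{v^\top(\delta-\mu)\}^2\le|v|^2+\|v\|_s^2\quad\text{for all }\mu,v\in\mathbb R^r,\tag{3}$$
$$\mathbb E_0\delta_i^2\le1-\beta_i\quad\text{for all }i\le r.\tag{4}$$

**Lemma 1.** *(a) If $\beta$ is attainable, then some measurable $\psi$ satisfies (3) and (4).*

*(b) Suppose $\psi$ satisfies (3) and (4), is continuous almost everywhere, and has $\psi_i$ odd in $z_i$ and even in the other coordinates. Then $\hat\gamma_\psi$ is safe and attains $\beta$. If all $\beta_i$ equal $\beta_1$, then $\mathcal R(h,f)\le h^\top(V_{\rm np}-\beta_1\Delta)h$ for every $h$ and every $f\in\mathcal T$.*

The structure of the three samples keeps every slack positive.

**Lemma 2.** *$\Delta\preceq\rho_1\Sigma$. Hence $s_{\min}\ge1/\rho_1$.*

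We can now state the main result.

**Theorem 1.** *For $\beta\in[0,1]^r$ put*
$$N(\beta)=\Big(\frac1{16e}\sum_{i\le r}\frac{\beta_i^4}{s_i^2}\Big)^{1/4},\qquad\varepsilon=\max_{i\le r}\frac{\beta_i}{\min(1,s_i)}.$$

*(a) If $\beta$ is attainable, then $N(\beta)\le1+3\varepsilon$.*

*(b) If $N(\beta)\le1-3\varepsilon$, then $\beta$ is attained by the rule (2) with*
$$\alpha_i=\frac{(1+\varepsilon)\beta_i}{2},\qquad t_i=\frac{\alpha_i^2}{\sqrt e\,(1-2\varepsilon)s_i}.$$

The fourth power has a simple explanation. Moving a fraction $\alpha_i$ toward the model-based estimator creates a bias $\alpha_i\mu_i$. Safety for every contrast requires the move to be cut back once $\sum_i\alpha_i^2\mu_i^2/s_i$ exceeds one. The unbiased estimate of this quadratic form has variance $2\sum_i\alpha_i^4/s_i^2$ at $\mu=0$, and that variance must be bounded for the cut to be made in time.

## 5 Efficiency of Asymptotic Variance

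Apply Theorem 1 to a constant vector and use Lemma 2.

**Corollary 1.**
$$\Big|\frac1{\beta^*}-\Big(\frac F{16e}\Big)^{1/4}\Big|\le3\max(1,s_{\min}^{-1})\le3\max(1,\rho_1).$$

Thus, whenever the two efficiency bounds differ, a safe estimator beats the nonparametric one on the model. If $\rho_1$ stays bounded and $F\to\infty$, the best common fraction is $(16e/F)^{1/4}\{1+o(1)\}$.

Next we describe the transition. For $\sigma>0$ let $L_x(y)=\exp\{xy/\sigma^2-x^2/(2\sigma^2)\}$, and let $G$ be standard normal.

**Theorem 2.** *Along any sequence of designs with $s_{\min}\to\infty$ and $2F\to\sigma^2\in(0,\infty)$,*
$$1-\beta^*\longrightarrow\omega(\sigma):=\max_{k>0,\ x>0}\Big\{\mathbb E\frac{kL_x(\sigma G)}{1+kL_x(\sigma G)}-\frac kx\Big\}.$$

Beyond the transition, almost the whole gap can be recovered.

**Theorem 3.** *Along any sequence of designs with $F\to0$, we have $-\log(1-\beta^*)=\{1+o(1)\}\mathcal I$, where*
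$$\mathcal I=\min\Big\{\frac12\sum_{i\le r}\{u_i-\log(1+u_i)\}:\ u_i\ge0,\ \sum_{i\le r}\frac{u_i}{s_i}=1\Big\}\longrightarrow\infty.$$

If all slacks equal $s$, then $F=r/s^2$ and $\mathcal I=\{s-r\log(1+s/r)\}/2$. The transition is therefore at $s\asymp\sqrt r$.

## 6 Example

Let $U_0,\dots,U_r,R_1,\dots,R_r$ be independent and bounded, with
$$\mathbb EU_j=0,\qquad \mathbb EU_j^2=\mathbb ER_i^2=1,\qquad \mathbb ER_i=\sqrt{\tau_i},\qquad 0<\tau_i<1.$$
Take $X_o=(1,U_0,\dots,U_r)$ and $X_{m,i}=U_0U_iR_i$. Let $Y$ be an independent fair coin, so that $\gamma_0=0$.

**Proposition 1.** *In this design, SiP with the exact projection has variance $V_{\rm np}$, and the second projection vanishes. The canonical contrasts can be taken proportional to the $r$ missing coefficients. For the $i$th of these,*
$$V_{\rm LC}=4,\qquad V_{\rm np}=4\Big(1-\frac{\rho_1\tau_i}{1+\rho_1}\Big),\qquad V_{\rm mod}=\frac4{1+\rho_1\tau_i},\qquad s_i=\frac{1+\rho_1\tau_i}{\rho_1(1-\tau_i)}.$$
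*In particular, every slack vector in $(1/\rho_1,\infty)^r$ occurs.*

Take $\tau_i=1-1/\kappa$ and $\rho_1=e^\kappa$, and let $\kappa\to\infty$. Then $s_i\sim\kappa$, and SiP has relative efficiency $\kappa\{1+o(1)\}$ against complete-case analysis for the missing coefficients. The best relative efficiency that a safe estimator can have on the model, for all $r$ of them together, is
$$\begin{cases}\exp[\{1/2+o(1)\}\kappa]&\text{if }r=o(\kappa),\text{ by Theorem 3},\\ \kappa\{1+o(1)\}&\text{if }r/\kappa^2\to\infty,\text{ by Corollary 1}.\end{cases}$$
So the projection estimator can be improved exponentially when the missing block is small, and is asymptotically unimprovable when the block is large.

Moderate sample ratios also leave room. With $\rho_1=3$ and $\tau_i=1/2$, the slack is $s=5/3$. For $r=1$, soft thresholding of $Z$ at $\sqrt s$ has maximal risk $1+s$, so it is safe. It raises the relative efficiency from $1.6$ to about $2.4$.

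For $r>1$, thresholding each coordinate still protects each coefficient. But the contrast $v=r^{-1/2}(1,\dots,1)$ then has risk tending to $1+rs$ as all $\mu_i\to\infty$. This is why the scalar theory does not answer our question.

## 7 Discussion

The variance saved by fusion can be spent on using the working model, and Theorem 1 gives the exchange rate. Only Lemma 2 and Proposition 1 depend on the particular three samples.

The results have limits. They concern local asymptotic mean squared error, and give neither finite-sample safety nor shorter confidence intervals. They do not let $p$ grow with $n$. When $\varepsilon$ is not small, Theorem 1 locates the attainable region only up to a scale factor depending on $\rho_1$, and we do not claim that this dependence is sharp.

# Appendix

## A Reduction to a Normal Mean

**Proof of Lemma 1.** We use standard local asymptotic theory [16, Chapters 6–9 and 25]. The log likelihood ratio of the three samples in direction $f$ is $\mathbb G_n(f)-\langle f,f\rangle_{\mathcal A}/2+o_P(1)$. Differentiating the estimating equation gives
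$$\sqrt n\{\gamma(P_{n,f})-\gamma_0\}\to\mathbb E[Sf]=\langle\varphi_{\rm np},f\rangle_{\mathcal A}.$$

Put $d=\varphi_{\rm mod}-\varphi_{\rm np}$, which is $\mathcal A$-orthogonal to $\mathcal T$. Let $\zeta=\langle\varphi_{\rm mod},f\rangle_{\mathcal A}$ and $b=\langle d,f\rangle_{\mathcal A}$. By Le Cam's third lemma, $(\mathbb G_n(\varphi_{\rm mod}),\mathbb G_n(d))$ converges under $P_{n,f}$ to independent vectors
$$Z'\sim N(\zeta,V_{\rm mod}),\qquad D\sim N(b,\Delta).$$
The local target is $\zeta-b$, and $b=0$ for $f\in\mathcal T$. Set $Z_i=h_i^\top D$ and $\mu_i=h_i^\top b$ for $i\le r$. Since $D$ and $b$ lie in the range of $\Delta$, we have $D=\sum_iZ_i\Delta h_i$ and $b=\sum_i\mu_i\Delta h_i$.

(b) By continuous mapping, the scaled error of $\hat\gamma_\psi$ converges in law to $(Z'-\zeta)-\sum_{i\le r}(\delta_i-\mu_i)\Delta h_i$. Write $h=\sum_{j\le p}v_jh_j$ and $v=(v_1,\dots,v_r)$. Then
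$$\mathcal R(h,f)=h^\top V_{\rm mod}h+\mathbb E_\mu\{v^\top(\delta-\mu)\}^2.$$
Here $|v|^2=h^\top\Delta h$ and $\|v\|_s^2\le h^\top\Sigma h$, so (3) gives safety. By symmetry $\mathbb E_0\delta\delta^\top$ is diagonal, and (4) gives the remaining claims.

(a) Restrict $f$ to the span of the coordinates of $\varphi_{\rm mod}$ and $d$. The matrix $V_{\rm mod}$ is positive definite, because $h^\top S\in\mathcal T$ has nonzero $\mathcal A$-inner product with $h^\top\varphi_{\rm np}$ for $h\ne0$. Hence $(\zeta,\mu)$ ranges over $\mathbb R^p\times\mathbb R^r$, and $\mu=0$ corresponds to $f\in\mathcal T$.

Safety at $f=0$ makes $\sqrt n(\hat\gamma-\gamma_0)$ tight. Along a subsequence it converges jointly with $(\mathbb G_n(\varphi_{\rm mod}),\mathbb G_n(d))$. By Le Cam's third lemma, its limits under all these $f$ are the laws of one randomized estimator $\Theta$ based on $(Z',Z)$. The quadratic risks of $\Theta$ are at most $\mathcal R(h,f)$.

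Give $\zeta$ the prior $N(0,kI_p)$. Let $m_k(Z')$ be the posterior mean and $V_k$ the posterior covariance, so that $V_k\to V_{\rm mod}$. Define
$$\delta^k_i(Z)=\mathbb E[h_i^\top\{m_k(Z')-\Theta\}\mid Z].$$
This function does not depend on $\mu$. The residual $\zeta-m_k(Z')$ is independent of the observations and of the randomization. For $h=\sum_{i\le r}v_ih_i$, Jensen's inequality therefore gives
$$\mathbb E_\mu\{v^\top(\delta^k-\mu)\}^2\le h^\top(V_{\rm LC}-V_k)h,\qquad\mathbb E_0(\delta_i^k)^2\le h_i^\top(V_{\rm np}-V_k)h_i-\beta_i.$$
The right sides converge to those of (3) and (4).

The sequence $\delta^k$ is bounded in $L^2(N(0,I_r))$. By weak compactness and Mazur's lemma, some convex combinations of its tails converge almost everywhere. The limit satisfies (3) and (4) by convexity and Fatou's lemma. ∎

**Proof of Lemma 2.** Let $C=\mathrm{Var}(\Pi_1S)$. Since $\mathcal A\succeq\mathrm{Id}+\rho_1\Pi_1$, we have $\mathcal A^{-1}\preceq\mathrm{Id}-\frac{\rho_1}{1+\rho_1}\Pi_1$. Hence $\Sigma\succeq\frac{\rho_1}{1+\rho_1}C$. Also,
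$$h^\top V_{\rm mod}h=\sup_{f\in\mathcal T}\{2\mathbb E[fh^\top S]-\langle f,f\rangle_{\mathcal A}\}.$$
Take $f=h^\top S$ and use $\Pi_2S=0$ to get $V_{\rm mod}\succeq V_{\rm LC}-\rho_1C$. Thus $\Sigma+\Delta\preceq\rho_1C\preceq(1+\rho_1)\Sigma$. ∎

## B The Fourth-Power Law

### B.1 Two tools

Let $\bar\psi(\mu)=\mathbb E_\mu\psi$. Expanding the square shows that (3) is equivalent to
$$\mathbb E_\mu(v^\top\psi)^2-2\mathbb E_\mu[(v^\top\psi)(v^\top\xi)]\le\|v\|_s^2.\tag{5}$$
Under (3), $\mathbb E_\mu|\psi|^2$ is bounded in $\mu$. So $\bar\psi$ is smooth, and $\mathbb E_\mu[(v^\top\psi)(v^\top\xi)]$ is the derivative of $v^\top\bar\psi$ in direction $v$.

The first tool is a bound on the bias:
$$|v^\top\bar\psi(\mu)|\le\|v\|_s\quad\text{for all }\mu,v.\tag{6}$$
To see this, note that $\phi(x)=v^\top\bar\psi(\mu+xv)$ satisfies $2\phi'\ge\phi^2-\|v\|_s^2$ by (5). If $\phi(0)>\|v\|_s$, then $\phi$ blows up at a finite positive $x$. If $\phi(0)<-\|v\|_s$, it blows up at a finite negative $x$. Both are impossible.

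The second tool is a prior. For $t\in[0,1)^r$, the **$t$-mixture** draws independent $\mu_i\sim N(0,t_i/(1-t_i))$. We write $\mathbb E^t$ and $\mathbb P^t$ for the joint law of $(\mu,Z)$. Under it,
$$Z_i\sim N\big(0,(1-t_i)^{-1}\big),\qquad\mu_i=t_iZ_i+\nu_i,$$
where the $\nu_i\sim N(0,t_i)$ are independent of each other and of $Z$. The likelihood ratio of $Z$ against $N(0,I_r)$ is $L=\prod_i(1-t_i)^{1/2}e^{t_iZ_i^2/2}$. With $\bar t=\max_it_i$,
$$\chi:=\mathbb E_0L^{-1}=\prod_i(1-t_i^2)^{-1/2}\le\exp\frac{|t|^2}{2(1-\bar t^2)}.\tag{7}$$

### B.2 Proof of Theorem 1(a)

It suffices to prove $N(\beta)\le1+2\varepsilon$ when $\varepsilon\le1$. Indeed, for $\varepsilon>1$ we can apply this to the attainable vector $\beta/\varepsilon$ and get $N(\beta)\le3\varepsilon$. We may also assume $N(\beta)\ge1$.

Take $\psi$ from Lemma 1(a). By (4), $\mathbb E_0Z_i\psi_i\ge\beta_i/2$. Put
$$c_i=\frac{\beta_i}{2s_i},\qquad y=\sqrt e\,N(\beta)^2,\qquad t_i=\frac{c_i^2s_i}{y}.$$
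Then $c_i\le\varepsilon/2$, $|t|=1$ and $\bar t\le\varepsilon/6$.

We average (5) over the $t$-mixture, letting the contrast depend on the parameter through $v_i=c_i\mu_i$. The right side averages to
$$B=\mathbb E^t\|v\|_s^2=\sum_i\frac{yt_i^2}{1-t_i}\le\frac y{1-\bar t}.$$
For the left side, write
$$v^\top\xi=\sum_ic_i\{t_i(1-t_i)Z_i^2+(1-2t_i)Z_i\nu_i-\nu_i^2\}.$$
The conditional means of $v^\top\psi$ and $v^\top\xi$ given $Z$ are
$$U=\sum_ic_it_iZ_i\psi_i,\qquad Q=\sum_ic_it_i\{(1-t_i)Z_i^2-1\},$$
and $\mathbb E^tQ^2=2\sum_ic_i^2t_i^2\le\varepsilon^2/2$.

Their conditional covariance is $\sum_ic_i^2t_i(1-2t_i)Z_i\psi_i$. Its mean equals $\mathbb E^t[\tilde v^\top\bar\psi(\mu)]$ with $\tilde v_i=c_i(1-2t_i)v_i$. By (6), this mean is at most $(\varepsilon/2)\sqrt B$.

Write $\|U\|^2=\mathbb E^tU^2$. Jensen's inequality and (5) now give
$$\|U\|^2\le B+\sqrt2\,\varepsilon\|U\|+\varepsilon\sqrt B,\qquad\text{so}\qquad\|U\|\le\sqrt B+\sqrt2\,\varepsilon.$$

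On the other hand, $\mathbb E_0U\ge\sum_ic_it_i\beta_i/2=y$. The Cauchy–Schwarz inequality gives $\mathbb E_0U\le\sqrt\chi\,\|U\|$. Divide by $e^{1/4}\sqrt y$ and use (7) and $y\ge\sqrt e$:
$$N(\beta)\le e^{-1/4}\sqrt\chi\,\big\{(1-\bar t)^{-1/2}+\sqrt2\,e^{-1/4}\varepsilon\big\}\le(1+0.01\varepsilon)(1+0.1\varepsilon+1.11\varepsilon)\le1+2\varepsilon.\qquad∎$$

### B.3 Proof of Theorem 1(b)

We may assume $\beta\ne0$, so that $0<\varepsilon<1/3$. Put $\lambda=\sqrt e(1-2\varepsilon)$, so that $\alpha_i^2=\lambda s_it_i$. Both $\alpha_i$ and $\alpha_i/s_i$ are at most $2\varepsilon/3$. Therefore
$$|t|=\frac{(1+\varepsilon)^2N(\beta)^2}{1-2\varepsilon}\le1,\qquad\bar t\le0.27\varepsilon\le0.09,\qquad\chi\le\sqrt e\,(1+0.02\varepsilon).$$

Let $a=\sum_it_i\mu_i^2$ and $\tilde a=\sum_it_i\mu_i^2/(1+t_i)$. Completing the square in the Gaussian integrals of (2) gives
$$\bar\psi_i(\mu)=\alpha_i\mu_ie^{-a/2},\qquad\mathbb E_\mu(v^\top\psi)^2=\chi e^{-\tilde a}\Big\{\Big(\sum_i\frac{v_i\alpha_i\mu_i}{1+t_i}\Big)^2+\sum_i\frac{v_i^2\alpha_i^2}{1-t_i^2}\Big\}.$$

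Normalize $\|v\|_s=1$. By Cauchy–Schwarz, the squared sum is at most $\lambda\tilde a$. Since $\tilde ae^{-\tilde a}\le1/e$,
$$\mathbb E_\mu(v^\top\psi)^2\le\chi\lambda\Big(\frac1e+\frac{\bar t}{1-\bar t^2}\Big)\le(1-2\varepsilon)(1+0.02\varepsilon)(1+0.75\varepsilon)\le1-\varepsilon.$$
Cauchy–Schwarz also gives $|\sum_iv_i\alpha_i\mu_i|\le\sqrt{\lambda a}$ and $|\sum_iv_it_i\mu_i|\le(2\varepsilon/3)\sqrt{a/\lambda}$. Differentiating $\bar\psi$, we obtain
$$-2\mathbb E_\mu[(v^\top\psi)(v^\top\xi)]=2e^{-a/2}\Big\{\sum_iv_i\alpha_i\mu_i\sum_jv_jt_j\mu_j-\sum_i\alpha_iv_i^2\Big\}\le\frac{4\varepsilon}3ae^{-a/2}\le\frac{8\varepsilon}{3e}<\varepsilon.$$
Adding the two bounds proves (5).

At $\mu=0$,
$$1-\mathbb E_0\delta_i^2=2\alpha_i-\frac{\chi\alpha_i^2}{1-t_i^2}\ge2\alpha_i-1.7\alpha_i^2\ge\beta_i(1+\varepsilon-0.76\varepsilon)\ge\beta_i.$$
Lemma 1(b) completes the proof. ∎

## C The Transition

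In this appendix and the next, let $q=\sum_i\mu_i^2/s_i$. Then $(v^\top\mu)^2\le q\|v\|_s^2$ and
$$T=q+2\sum_i\frac{\mu_i\xi_i}{s_i}+\sum_i\frac{\xi_i^2-1}{s_i},\qquad\mathbb E_\mu T=q,\qquad\mathrm{Var}_\mu T\le2F+\frac{4q}{s_{\min}}.\tag{8}$$
Here $\beta$ denotes a common fraction. Given a $t$-mixture and a rule $\delta$, put
$$w_i=t_i/s_i,\qquad J=\sum_iw_iZ_i^2,\qquad W=\sum_iw_i\delta_i^2.$$
Under (4) we have $\mathbb E_0W\le(1-\beta)\sum_iw_i$.

**Proof of Theorem 2.** By Lyapunov's theorem, the last sum in the expansion of $T$ converges to $N(0,\sigma^2)$. Write $\Phi(k,x)$ for the expression maximized in $\omega(\sigma)$. We use the identity
$$\min_\phi\{(1-\phi)^2+c\phi^2\}=\frac c{1+c}\qquad(c\ge0),\tag{9}$$
where the minimum is attained at $\phi=1/(1+c)$.

*Lower bound.* Fix $k,x>0$ and take rules satisfying (3) and (4). Use $t_i=x/(Fs_i)$, so that $\bar t\to0$ and $\sum_iw_i=x$.

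By (3), the $L^2$ norm of $v^\top\psi$ under any $\mu$ is at most $2|v|+\|v\|_s=\{1+o(1)\}\|v\|_s$. Take $v_i=\mu_i/s_i$ and condition on $Z$. This gives $\mathbb E^tU^2\le x+o(1)$ for $U=\sum_iw_iZ_i\psi_i$.

Let $\phi$ be $U/x$ clipped to $[0,1]$. Then $\mathbb E_0L\phi^2\le1/x+o(1)$. Under $\mu=0$ we have $J\to x$ in probability, and $(J-U)^2\le JW$ by Cauchy–Schwarz. Hence
$$\mathbb E_0(1-\phi)^2\le\mathbb E_0W/x+o(1)\le1-\beta+o(1).$$
Also $\log L=xT/(2F)-x^2/(4F)+o(1)$, so $L$ converges in law to $L_x(\sigma G)$. Apply (9) with $c=kL$ to get $1-\beta\ge\Phi(k,x)-o(1)$.

*Upper bound.* The function $\Phi$ is positive for $x>1$ and small $k$. It is bounded above by each of $k-k/x$, $1-k/x$ and $\sqrt k\,e^{-x^2/(8\sigma^2)}$. Its positive superlevel sets are therefore compact, and it has a maximizer $(k_0,x_0)$.

Put $\ell=1/(1+k_0L_{x_0})$ and $M(x)=\mathbb E\ell(x+\sigma G)^2$. By (9),
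$$\Phi(k,x)\le\mathbb E\{1-\ell(\sigma G)\}^2+k\{M(x)-1/x\},$$
with equality at $(k_0,x_0)$. Both sides are smooth, so both have zero gradient there. It follows that $xM(x)$ has value $1$ and derivative $0$ at $x_0$, and that $\mathbb E\{1-\ell(\sigma G)\}^2=\omega(\sigma)$.

The function $\ell^2$ is log-concave, and Gaussian convolution preserves log-concavity. So $xM(x)$ is log-concave, and $xM(x)\le1$ for all $x\ge0$.

Fix $\eta\in(0,1)$ and take $\psi=(1-\eta)\ell(T)Z$. By (8), $\mathbb E_\mu\ell(T)^2-M(q)\to0$ uniformly for bounded $q$. For large $q$, Chebyshev's inequality gives
$$q\,\mathbb E_\mu\ell(T)^2\le q\,\ell(q/2)^2+8F/q+16/s_{\min}.$$
Thus $\sup_\mu q\,\mathbb E_\mu\ell(T)^2\le1+o(1)$.

The $L^2$ norm of $v^\top(\delta-\mu)$ is then at most $|v|+(1-\eta)\{1+o(1)\}\|v\|_s$. Since $s_{\min}\to\infty$, (3) eventually holds.

Removing the $i$th term changes $T$ by $(Z_i^2-1)/s_i$, and $\ell$ is Lipschitz. Hence, uniformly in $i$,
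$$\mathbb E_0\delta_i^2\to\mathbb E\{1-(1-\eta)\ell(\sigma G)\}^2.$$
Apply Lemma 1(b) and let $\eta\to0$. ∎

## D The Exponential Regime

**Proof of Theorem 3.** Note that $1/s_{\min}\le\sqrt F$. For $0\le\lambda<s_{\min}/2$, put $t_i=2\lambda/s_i$ and $u_i=t_i/(1-t_i)$. Then
$$\Lambda(\lambda):=\log\mathbb E_0e^{\lambda T}=-\frac12\sum_i\{\log(1-t_i)+t_i\},\qquad\Lambda'(\lambda)=\sum_i\frac{u_i}{s_i}.$$
The derivative increases from $0$ to $\infty$, and the $t$-mixture has $L=e^{\lambda T-\Lambda(\lambda)}$.

Let $\mathcal I(x)=\sup_\lambda\{\lambda x-\Lambda(\lambda)\}$. The Lagrange conditions show that $\mathcal I(x)$ is the minimum in Theorem 3 with the constraint changed to $\sum_iu_i/s_i=x$. In particular $\mathcal I(1)=\mathcal I$. Since $\{u-\log(1+u)\}/u^2$ is decreasing,
$$\mathcal I(cx)\le c^2\mathcal I(x)\qquad(c\ge1).\tag{10}$$
Taking $\lambda=1/(4\sqrt F)$ gives $\mathcal I\ge1/(4\sqrt F)-1/8\to\infty$.

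*Upper bound.* Let $\eta=\sqrt6F^{1/4}$ and $\delta=Z\,1\{T>1-\eta\}$. For $q\ge1$, (8) and Chebyshev's inequality give
$$\mathbb P_\mu(T\le1-\eta)\le\frac{6q\sqrt F}{(\eta q)^2}=\frac1q.$$
The risk in direction $v$ is at most $|v|^2+q\|v\|_s^2\,\mathbb P_\mu(T\le1-\eta)$, so (3) holds.

By Chernoff's bound and (10), $\mathbb P_0(T>1-\eta)\le e^{-(1-\eta)^2\mathcal I}$. Splitting at $Z_i^2=4\mathcal I$ gives
$$\mathbb E_0\delta_i^2\le4\mathcal Ie^{-(1-\eta)^2\mathcal I}+3e^{-\mathcal I}.$$
By Lemma 1(b), $1-\beta^*\le e^{-\{1-o(1)\}\mathcal I}$.

*Lower bound.* Now fix $\eta\in(0,1/4)$ and a rule satisfying (3) and (4). Use the $t$-mixture with $\Lambda'(\lambda)=1+2\eta$. Below, $c_1,c_2,c_3$ are positive and depend only on $\eta$.

Under the mixture, $q$ is a weighted sum of independent $\chi_1^2$ variables with total weight $1+2\eta\le3/2$. At most $48/\eta^2$ weights exceed $\eta^2/32$. With probability bounded below in terms of $\eta$, all the corresponding variables lie within $\eta/4$ of one. Independently, the remaining sum is within $\eta/2$ of its mean with probability at least $5/8$, by Chebyshev's inequality. Thus the event
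$$E=\{1+\eta\le q\le1+3\eta\}$$
has probability at least $c_1$.

For $\mu\in E$ take $v_i=\mu_i/s_i$. When $F$ is small, (3) gives
$$\mathbb E_\mu(q-v^\top\delta)^2\le q(1+\sqrt F)\le(q-\eta/4)^2.$$
By Markov's inequality, $\mathbb P_\mu(|v^\top\delta|\ge\eta/8)\ge\eta/16$. Hence
$$\mathbb P^t(E,\ |v^\top\delta|\ge\eta/8)\ge c_2.$$

Next,
$$\mathbb E^t[(v^\top\delta)^2\mid Z]=\Big(\sum_iw_iZ_i\delta_i\Big)^2+\sum_i\frac{w_i\delta_i^2}{s_i}\le W(J+\sqrt F),$$
and $\mathbb E^tJ=1+2\eta$. We can therefore choose $c_3$ so that $\mathbb P^t(W\le c_3,\ |v^\top\delta|\ge\eta/8)\le c_2/4$. By (8), $\mathbb P^t(E,\ T>1+4\eta)\to0$. For small $F$ it follows that
$$\mathbb P^t(W>c_3,\ T\le1+4\eta)\ge c_2/2.$$

On this event, $\log L\le\mathcal I(1+4\eta)\le(1+4\eta)^2\mathcal I$ by (10). Changing measure and using Markov's inequality,
$$\frac{c_2}2e^{-(1+4\eta)^2\mathcal I}\le\mathbb P_0(W>c_3)\le\frac{3(1-\beta)}{2c_3}.$$
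Since $\mathcal I\to\infty$ and $\eta$ is arbitrary, Lemma 1(a) completes the proof. ∎

## E The Example

**Proof of Proposition 1.** Independence gives $\mathbb E[XX^\top]=I_p$. So $S=4X(Y-1/2)$ and $V_{\rm LC}=4I_p$. Since $\mathbb E[X_{m,i}\mid X_o,Y]=\sqrt{\tau_i}\,U_0U_i$,
$$C=\mathrm{Var}(\Pi_1S)=4\operatorname{diag}(1,\dots,1,\tau_1,\dots,\tau_r).$$

The space of functions $b(X)(Y-1/2)$ is preserved by $\Pi_1$ and annihilated by $\Pi_2$. Hence $\Pi_2\Pi_1S=0$ and $\varphi_{\rm np}=S-\frac{\rho_1}{1+\rho_1}\Pi_1S$. This gives $V_{\rm np}=4I_p-\frac{\rho_1}{1+\rho_1}C$, which is the variance of SiP with the exact projection.

The same space is $\mathcal A$-orthogonal to all centered functions of $X$. Projecting $\varphi_{\rm np}$ on $\mathcal T$ therefore amounts to projecting it on the span of $S$, and $V_{\rm mod}=16(4I_p+\rho_1C)^{-1}$.

The two bounds agree on the coefficients of $X_o$. On the $i$th missing coefficient they differ by
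$$\frac{4\rho_1^2\tau_i(1-\tau_i)}{(1+\rho_1)(1+\rho_1\tau_i)}.$$
Dividing $4\rho_1\tau_i/(1+\rho_1)$ by this difference gives $s_i$. As $\tau_i$ runs over $(0,1)$, $s_i$ runs over $(1/\rho_1,\infty)$. ∎
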